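\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dl}{\bar{\mathcal{D}}}
\newcommand{\Pl}{\bar{\mathcal{P}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Si}{S_{\mathrm{inp}}}
\newcommand{\Sil}{\bar S_{\mathrm{inp}}}
\newcommand{\Sc}{S_{\mathrm{cln}}}
\newcommand{\Scl}{\bar S_{\mathrm{cln}}}
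\newcommand{\Sr}{S_{\mathrm{ref}}}
\newcommand{\opt}{\mathsf{opt}_{\mathrm{total}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\erri}{\mathrm{err}_{\mathrm{inp}}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\pr}{\mathbb{P}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Learning with Heavy Contamination\\ without Knowing the Clean Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Klivans, Stavropoulos, Tian and Vasilyan introduced classification with \emph{heavy contamination}, where only a $1/Q$ fraction of the training set is clean. Their algorithm needs separate samples from the clean marginal, and takes time $d^{\tilde O(Q^2)}$ even for one Gaussian halfspace. They asked for algorithms that work over broad classes of marginals without such samples. We give one, and we quantify what the samples are worth.
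\begin{enumerate}
\item A single algorithm learns concepts of low intrinsic dimension, including functions of halfspaces and convex sets, under \emph{every} subgaussian marginal that puts little mass near the decision boundary. It sees only the contaminated data, meets the error benchmark $Q\cdot\opt+\eps$, and runs in time $d^{O(\log^2Q)}$ for constant accuracy and margin. Under nasty noise of rate $\eta$ its error is $2\eta+\eps$. With a larger exponent, it also handles all marginals that satisfy a Poincar\'e inequality.
\item In the same setting, statistical query algorithms have complexity $d^{\tilde\Omega(\log^2Q)}$ on concepts of intrinsic dimension at most $\log Q$. If the data may also undergo an unknown linear map, the bound rises to $d^{\Omega(Q^2)}$.
\item Given samples from the clean marginal, the dependence on $Q$ is polynomial. This holds for every distribution and every class with low-degree sandwiching polynomials.
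\end{enumerate}
\end{abstract}

\section{Introduction}

Outlier removal is usually carried out by comparing a suspicious dataset with a trusted one. In supervised learning this approach has recently produced general and sharp guarantees \cite{GSSV24,KSV25,KSTV25,KSTV26}. But a learner whose data is mostly adversarial is unlikely to have a trusted source of features. We study what can be done without one.

\paragraph{Learning with Contamination.} The following model combines the two kinds of contamination in \cite{KSTV25}.

\begin{definition}[Contaminated Datasets]\label{def:model}
Let $\Dl$ be a distribution on $\R^d\times\{\pm1\}$ with marginal $\D$, let $Q\ge1$ and let $\eta\in[0,1)$. A \emph{$(Q,\eta)$-contaminated} dataset is formed in two steps.
\begin{enumerate}
\item A set $\Scl$ of $m$ independent examples is drawn from $\Dl$.
\item An adversary inspects $\Scl$, deletes at most $\eta m$ examples and inserts arbitrary labeled examples. The result $\Sil$ has size $M\le Qm$.
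\end{enumerate}
We write $\err(h)=\pr_{\Dl}[h(x)\ne y]$ and $\erri(f)=\pr_{(x,y)\sim\Sil}[f(x)=-y]$. For a concept class $\cC$, let $\opt=\min_{f\in\cC}\erri(f)$.
\end{definition}

The goal is to output one hypothesis $h$ with
\begin{equation}\label{eq:benchmark}
\err(h)\le Q\cdot\opt+\eta+\eps .
\end{equation}
Heavy contamination is the case $\eta=0$. Bounded contamination, or nasty noise \cite{BEK02}, is the case where $Q=1$ and the clean labels come from $\cC$. There \eqref{eq:benchmark} gives error $2\eta+\eps$. For deterministic hypotheses, neither benchmark can be improved in general \cite{BEK02,KSTV25}.

Klivans, Stavropoulos, Tian and Vasilyan \cite{KSTV25} meet the heavy contamination benchmark using a \emph{reference sample} from a hypercontractive marginal $\D$ and sandwiching polynomials of error about $\eps^2/Q$. For a Gaussian halfspace this takes time $d^{\tilde O(Q^2/\eps^4)}$.

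\paragraph{Universality.} The first open problem in \cite{KSTV25} asks for \emph{universal} learners, which receive no reference sample and succeed for every marginal in a broad family. With label noise alone, polynomial regression is already universal \cite{KKMS08}. With heavy contamination, the dataset may contain many different populations, each of which could be the clean one. A universal learner must be accurate on all of them at once. We show that this is possible for the following concepts.

\begin{definition}[Low-Dimensional Concepts]
A \emph{partial concept of intrinsic dimension $k$} is a function $f(x)=F(Ux)$, where $U\in\R^{k\times d}$ has orthonormal rows and $F:\R^k\to\{+1,-1,\star\}$ is arbitrary. Its \emph{$\gamma$-boundary} $\partial_\gamma f$ is the set of points $x$ such that, on the open ball of radius $\gamma$ around $x$, $f$ is neither identically $+1$ nor identically $-1$.
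\end{definition}

The value $\star$ is an abstention and does not count towards $\erri(f)$. Ordinary concepts never take this value.

\subsection{Our Results}

\paragraph{Universal Learning.} Our main result is Theorem~\ref{thm:main}. For any subgaussian marginal, with unknown mean and unknown shape, the algorithm runs in time
\[
d^{\,O\left((k+\log(Q/\eps))^2/\gamma^2\right)} .
\]
Its output $h$ satisfies, for all partial concepts $f$ of intrinsic dimension $k$ simultaneously,
\begin{equation}\label{eq:main}
\err(h)\le Q\cdot\erri(f)+\eta+\D(\partial_\gamma f)+\eps .
\end{equation}
Only the \emph{clean} mass near the boundary is charged. The inserted points may have heavy tails and may lie arbitrarily close to the boundary. Where $f$ abstains, they may also carry any labels at no cost.

Table~\ref{table:classes} lists consequences for standard classes. To our knowledge, these are the first efficient universal learners for heavy contamination. They also appear to be the first with error $2\eta+\eps$ for nasty noise over these families of marginals, even for a single halfspace.

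\paragraph{The Value of a Reference Sample.} Theorem~\ref{thm:lower} shows that, for statistical query (SQ) algorithms, the exponent above is nearly optimal when $k$ is close to $\log Q$. It also shows that some knowledge of the ambient geometry is needed for any quasi-polynomial bound. In contrast, Theorem~\ref{thm:reference} removes $Q$ from the exponent when a reference sample is available. Table~\ref{table:Q} compares the three regimes.

\begin{table}[ht]\centering
\begin{tabular}{lccc}
\toprule
\textbf{Knowledge of the marginal}&\textbf{Prior work}&\textbf{Our runtime}&\textbf{Our SQ bound}\\ \midrule
Reference samples&$d^{\tilde O(Q^2)}$ \cite{KSTV25}&$\poly(d,Q)$&---\\
Subgaussian&---&$d^{O(\log^2Q)}$&$d^{\tilde\Omega(\log^2Q)}$\\
Subgaussian after a linear map&---&---&$d^{\Omega(Q^2)}$\\ \bottomrule
\end{tabular}
\caption{Dependence on $Q$ at constant accuracy. The first row is stated for Gaussian halfspaces. The other rows are for concepts of intrinsic dimension at most $\log Q$ with a small constant margin on the clean distribution. In the last row the margin is measured after the map.}
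\label{table:Q}
\end{table}

\subsection{Our Techniques}

The proof in \cite{KSTV25} filters the data until the target concept has a good polynomial approximation on what remains. That requires light tails and little mass near the boundary, and the reference sample is used to enforce both. We enforce the first property without a reference and show that the second is unnecessary.

\paragraph{Pairwise Polynomial Filtering.} The clean mean is unknown, but the difference of two clean points is centered. We solve one concave program over all differences of input points. Its solution is a polynomial $g^*$, which assigns to each input point $z$ the region $\{x:g^*(x-z)\le K\}$. We do not estimate the mean or produce a set that is well behaved in all directions. An averaging argument shows that, for each hidden subspace, \emph{some} region holds almost all of the clean mass and has light tails in that subspace.

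\paragraph{Learning without Anti-Concentration.} Inside that region, most points may still lie on the boundary of $f$, so $f$ need not be close to any low-degree polynomial there. We approximate a different object: for each label $b$, a soft indicator of the interior of $\{f=b\}$. If the current hypothesis does worse than the constant $b$ on the points weighted by this indicator, then a linear program finds a polynomial threshold rule that improves the hypothesis. When no such rule exists, \eqref{eq:main} holds.

The soft indicator must be as small as $\eps/Q$ outside $\{f=b\}$. However, its transition layer only has to miss the clean points, so the width of the layer does not shrink with $Q$. This is why the degree is polylogarithmic in $Q$.

\paragraph{Lower Bounds.} We hide a clean population in a thin tube inside a standard Gaussian, and label the tube by a constant. A polynomial of degree well below $k^2/\gamma^2$ cannot concentrate on a $k$-dimensional ball of radius $2\gamma$. This lets us label the remaining points so that all low-degree correlations cancel.

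\subsection{Related Work}

\paragraph{Supervised Learning with Contamination.} Since \cite{KSTV25}, better sandwiching polynomials for low-dimensional concepts have been found \cite{KSV26}. They improve the dependence on $k$ under heavy contamination, through the same algorithm. Under bounded contamination, randomized hypotheses can achieve error $\eta+\eps$ \cite{Bla26}, and \cite{KSTV26} does so efficiently. These results concern a fixed marginal to which the learner has access. For a single halfspace and a small amount of contamination, there are algorithms that work over all isotropic log-concave marginals and lose at least a constant factor in the error \cite{KLS09,ABL17}.

\paragraph{Universal Algorithms.} With label noise only, low-dimensional concepts are learnable under all subgaussian marginals, relative to a smoothed benchmark \cite{CKKMS24}. In unsupervised learning, universality comes from sum-of-squares certificates for moments \cite{KS17,DHPT25}. We use the theorem of \cite{DHPT25} as a black box.

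\paragraph{Sources of Our Tools.} Filtering differences of pairs was introduced for list-decodable mean estimation in \cite{DKKPP22}. Improving a decision list on one subpopulation at a time comes from multi-group learning \cite{TH22,GKR22}. Smoothing with a band-limited kernel and then applying Taylor's theorem is the method of \cite{DKN10}. The linear program in Theorem~\ref{thm:reference} is related to those used for reliable learning \cite{KT14}. Our lower bound follows the hidden-subspace framework of \cite{DKS17,DKPZ21}.

\section{Notation}

Norms of vectors and tensors are Euclidean, and $C$ denotes a sufficiently large universal constant. Datasets are multisets, and a bar indicates that labels are included. A \emph{degree-$t$ threshold set} has the form $\{p>0\}$ or $\{p\ge0\}$, where $p$ is a polynomial of degree at most $t$. For polynomials, $p\preceq q$ means that $q-p$ is a sum of squares. Running times suppress a polynomial factor in the bit length of the input.

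We call $\D$ \emph{subgaussian} if $\E e^{\langle v,x-\E x\rangle}\le e^{\|v\|^2/2}$ for all $v$. Examples are all Gaussians with covariance at most $I$, all $1$-strongly log-concave distributions, and all product distributions on $[-1,1]^d$. We call $\D$ \emph{Poincar\'e} if $\mathrm{Var}_\D[q]\le\E_\D\|\nabla q\|^2$ for all smooth $q$. Other constants in these definitions are handled by rescaling.

\section{Pairwise Polynomial Filtering}

The filter needs only the following property, which does not involve the mean of $\D$.

\begin{definition}[Certified Moments]
Let $t$ be even. We say that $\D$ has \emph{certified moments} $B_2,B_4,\dots,B_t$ if, as polynomials in $v$,
\[
\E_{x,x'\sim\D}\langle v,x-x'\rangle^j\preceq B_j^j\|v\|^j\qquad\text{for }j=2,4,\dots,t .
\]
The associated \emph{tail weight} is $W(r)=\sum_{j=2,4,\dots,t}\bigl(r/(8B_j)\bigr)^j$.
\end{definition}

Subgaussian distributions have certified moments $B_j=C_0\sqrt j$, and Poincar\'e distributions have certified moments $B_j=2j$ (Lemma~\ref{lem:cert}).

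\begin{theorem}[Pairwise Filtering]\label{thm:filter}
Let $\eps\in(0,1)$ and $\eta\le1-\eps$. Let $\D$ have certified moments $B_2,\dots,B_t$, and let $\Sil$ be $(Q,\eta)$-contaminated. Suppose that the probabilities of every degree-$t$ threshold set under $\Sc$ and under $\D$ differ by at most $\eps^2/20$. Then Algorithm~\ref{alg:filter} runs in time $\poly(M,(d+1)^t)$ and outputs degree-$t$ threshold sets $(R_z)_{z\in\Si}$ with the following property. For every $k$ and every $U\in\R^{k\times d}$ with orthonormal rows, some $z\in\Si$ satisfies both:
\begin{enumerate}
\item $\D(R_z)\ge1-\eps/5$.
\item $\displaystyle\sum_{x\in\Si\cap R_z}W\bigl(\|U(x-z)\|\bigr)\le 84\cdot16^k\,QM/\eps^3$.
\end{enumerate}
\end{theorem}

The algorithm searches over the convex set $\cG$ of polynomials
\[
g(u)=\sum_{j=2,4,\dots,t}2^{-j/2}B_j^{-j}\,\Lambda_j\bigl[\langle v,u\rangle^j\bigr].
\]
Here $\Lambda_j$ ranges over the linear functionals on degree-$j$ forms in $v$ that are nonnegative on squares and satisfy $\Lambda_j[\|v\|^j]\le1$. Since $\langle v,u\rangle^j$ is a square and $\D$ has certified moments,
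\begin{equation}\label{eq:G}
g\ge0\quad\text{and}\quad\E_{x,x'\sim\D}g(x-x')\le1\qquad\text{for all }g\in\cG .
\end{equation}

\begin{algorithm}[ht]
\caption{Pairwise Polynomial Filtering}\label{alg:filter}
\KwIn{$\Si$, the numbers $B_2,\dots,B_t$, and $\eps$}
Find $g^*\in\cG$ that maximizes $\Phi(g)=\sum_{x,z\in\Si}\ln\bigl(1+g(x-z)\bigr)$ up to additive error $1/10$\;
\Return the sets $R_z=\{x\in\R^d:g^*(x-z)\le K\}$ for $z\in\Si$, where $K=20/\eps^2$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Each $\Lambda_j$ is described by a positive semidefinite moment matrix of bounded trace. Half of the uniform measure on the sphere gives a strictly feasible point, and $\Phi$ is concave. The ellipsoid method therefore finds $g^*$ in the stated time.

\begin{claim}
Every $g\in\cG$ satisfies $\sum_{z\in\Si}\sum_{x\in\Si\cap R_z}g(x-z)\le42M^2/\eps^2$.
\end{claim}
\begin{proof}
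In this proof, sums range over the $M^2$ differences $x-z$. Let $g^\circ$ be an exact maximizer. First-order optimality gives
\[
\sum\frac{g}{1+g^\circ}\le\sum\frac{g^\circ}{1+g^\circ}\le M^2 .
\]
Put $r=(1+g^\circ)/(1+g^*)$. Then
\[
\sum\ln\frac{1+r}{2\sqrt r}=\Phi\Bigl(\frac{g^\circ+g^*}2\Bigr)-\frac{\Phi(g^\circ)+\Phi(g^*)}2\le\frac1{20}.
\]
Every term on the left is nonnegative, and a term with $r>2$ exceeds $1/20$. So $r\le2$ at every difference, and $\sum g/(1+g^*)\le2M^2$. Finally, $1+g^*(x-z)\le21/\eps^2$ whenever $x\in R_z$.
\end{proof}

\begin{claim}
At least $\eps m/2$ points $z\in\Si$ satisfy $\D(R_z)\ge1-\eps/5$.
\end{claim}
\begin{proof}
For each fixed $x$, the set $\{z:g^*(x-z)>K\}$ is a degree-$t$ threshold set. By the assumption on $\Sc$, Markov's inequality and \eqref{eq:G},
\[
\E_{z\sim\Sc}\ \pr_{x\sim\D}[g^*(x-z)>K]\le\pr_{x,x'\sim\D}[g^*(x-x')>K]+\frac{\eps^2}{20}\le\frac{\eps^2}{10}.
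\]
Hence the inner probability exceeds $\eps/5$ for at most $\eps m/2$ points $z\in\Sc$. At least $(1-\eta)m\ge\eps m$ clean points remain in $\Si$.
\end{proof}

\begin{claim}
For every $U$ there is $g_U\in\cG$ with $g_U(u)\ge16^{-k}\,W(\|Uu\|)$ for all $u$.
\end{claim}
\begin{proof}
Let each $\Lambda_j$ be the expectation over a uniformly random unit vector $v$ in the row space of $U$. Then $\Lambda_j[\langle v,u\rangle^j]=c_j\|Uu\|^j$, where
\[
c_j=\prod_{i=0}^{j/2-1}\frac{2i+1}{2i+k}.
\]
For even $j\ge k$ we have $c_j\ge(j/2)!/(2j)^{j/2}\ge(4e)^{-j/2}\ge4^{-j}$. The sequence is nonincreasing, so $c_j\ge c_{j+2k}\ge16^{-k}4^{-j}$ for all even $j$. The claim follows because $2^{-j/2}4^{-j}\ge8^{-j}$.
\end{proof}

Apply the first claim to $g_U$ and average over the points given by the second claim. One of these points satisfies
\[
\sum_{x\in\Si\cap R_z}g_U(x-z)\le\frac{84M^2}{\eps^3m}\le\frac{84\,QM}{\eps^3}.
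\]
The third claim now gives part 2.
\end{proof}

\section{Applications}

\subsection{Universal Learning with Contamination}

\begin{theorem}[Universal Learning]\label{thm:main}
Let $\eps,\delta\in(0,1/2)$, $\gamma\in(0,1]$ and $Q,k\ge1$. Put $\Gamma=(k+\log(Q/\eps))/\gamma$. Let $t$ be the smallest even integer above $C\Gamma^2$ in the subgaussian case, and above $e^{C\Gamma}$ in the Poincar\'e case. Algorithm~\ref{alg:learn} runs in time $\poly(M,(d+1)^t)$ and has the following guarantee.

Let $\Dl$ be any labeled distribution whose marginal is subgaussian (respectively, Poincar\'e). Let $\Sil$ be $(Q,\eta)$-contaminated, with $m\ge(d+1)^{2t}\log(1/\delta)$. With probability at least $1-\delta$, the output $h$ satisfies
\[
\err(h)\le Q\cdot\erri(f)+\eta+\D(\partial_\gamma f)+\eps
\]
for all partial concepts $f$ of intrinsic dimension $k$.
\end{theorem}

Taking accuracy $\eps/2$ and $\gamma=\eps/(2\sigma)$ gives the benchmark \eqref{eq:benchmark}.

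\begin{corollary}\label{cor:smooth}
Let $\cC$ be a class of concepts of intrinsic dimension at most $k$, and let $\sigma\ge1$. One algorithm achieves error $Q\cdot\opt+\eta+\eps$ under every subgaussian marginal $\D$ such that $\D(\partial_\gamma f)\le\sigma\gamma$ for all $f\in\cC$ and $\gamma>0$. It uses degree $t=O\bigl(\sigma^2(k+\log(Q/\eps))^2/\eps^2\bigr)$. For Poincar\'e marginals the same holds with $t=\exp\bigl(O(\sigma(k+\log(Q/\eps))/\eps)\bigr)$.
\end{corollary}

Table~\ref{table:classes} uses the following bounds on $\sigma$. If all one-dimensional marginals have density $O(1)$, a union bound gives $\sigma=O(k)$ for functions of $k$ halfspaces. For Gaussians with $I/10\preceq\Sigma\preceq I$, Nazarov's inequality gives $\sigma=O(\sqrt{\log2k})$ for intersections of $k$ halfspaces \cite{Naz03,KOS08}. For the same Gaussians, Ball's bound $O(k^{1/4})$ on the Gaussian surface area of convex sets in $\R^k$ \cite{Bal93}, integrated over inner and outer parallel bodies, gives $\sigma=O(k^{1/4})$.

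\begin{table}[ht]\centering
\begin{tabular}{lll}
\toprule
\textbf{Concept class}&\textbf{Unknown marginal}&\textbf{Degree $t$}\\ \midrule
Functions of $k$ halfspaces&Subgaussian, bounded densities&$O(k^2n^2/\eps^2)$\\
Functions of $k$ halfspaces&Poincar\'e, bounded densities&$\exp(O(kn/\eps))$\\
Intersections of $k$ halfspaces&$\mathcal N(\mu,\Sigma)$, $I/10\preceq\Sigma\preceq I$&$O(n^2\log(2k)/\eps^2)$\\
Convex sets of dimension $k$&$\mathcal N(\mu,\Sigma)$, $I/10\preceq\Sigma\preceq I$&$O(n^2\sqrt k/\eps^2)$\\ \bottomrule
\end{tabular}
\caption{Universal learning to error $Q\cdot\opt+\eta+\eps$ in time $d^{O(t)}$, where $n=k+\log(Q/\eps)$. The densities are those of the one-dimensional marginals.}
\label{table:classes}
\end{table}

\begin{algorithm}[ht]
\caption{Universal Learner}\label{alg:learn}
\KwIn{$\Sil$, $Q$, $\eps$, the degree $t$, and $B_2,\dots,B_t$ from Lemma~\ref{lem:cert}}
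Compute $(R_z)_{z\in\Si}$ by Algorithm~\ref{alg:filter}\;
Set $\beta\leftarrow\eps/(26Q)$ and let $h$ be the constant $+1$\;
\While{true}{
For $b\in\{\pm1\}$, let $s_b(x,y)=\ind\{h(x)\ne y\}-\ind\{b\ne y\}$\;
Over $z\in\Si$, $b\in\{\pm1\}$ and polynomials $a$ of degree at most $t$, maximize
\[
\Psi(z,b,a)=\sum_{(x,y)\in\Sil:\ x\in R_z}\Bigl(s_b(x,y)\,a(x)-\dist\bigl(a(x),[0,1]\bigr)\Bigr)
\]\\
\lIf{$\Psi(z,b,a)\le\beta M$}{\Return $h$}
Choose $\tau\in[0,1]$ to maximize the sum of $s_b$ over input points in $R_z\cap\{a>\tau\}$\;
Redefine $h$ to equal $b$ on $R_z\cap\{a>\tau\}$\;}
\end{algorithm}

The analysis uses two approximation lemmas, which are proved in Appendix~\ref{app:approx}. Call $\phi:\R^k\to[0,1]$ \emph{$\omega$-smooth} if it is infinitely differentiable and $|\partial_u^j\phi|\le\omega^j$ everywhere, for all unit vectors $u$ and all $j\ge0$.

\begin{lemma}[Soft Indicators]\label{lem:soft}
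Let $I\subseteq\R^k$, $\gamma>0$ and $\beta\in(0,1)$. Put $\omega=16(k+\lceil\log_4(1/\beta)\rceil)/\gamma$. There is an $\omega$-smooth function that is at least $1-\beta$ on $I$ and at most $\beta$ at all points at distance at least $\gamma$ from $I$.
\end{lemma}

\begin{lemma}[Weighted Approximation]\label{lem:approx}
Let $\phi$ be $\omega$-smooth with $\omega\ge1$, let $\zeta\in(0,1/2)$, and let $t$ be even. Suppose that either
\begin{enumerate}
\item $B_j=C_0\sqrt j$ and $t\ge C(\omega^2+\log(1/\zeta))$, or
\item $B_j=2j$ and $t\ge e^{C\omega}\log(1/\zeta)$.
\end{enumerate}
Then some polynomial $a$ of degree at most $t$ satisfies $|\phi(w)-a(w)|\le\zeta\,(1+W(\|w\|))$ for all $w\in\R^k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\eta\le1-\eps$, since otherwise the bound is trivial.

\paragraph{Running time.} For fixed $z$ and $b$, maximizing $\Psi$ is a linear program. For $|s|\le1$ and $\alpha\in\R$,
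\[
s\alpha-\dist(\alpha,[0,1])\le s\int_0^1\ind\{\alpha>\tau\}\,d\tau .
\]
So the program is bounded. Moreover, if $\Psi(z,b,a)>\beta M$, then for some $\tau$ the sum of $s_b$ over $R_z\cap\{a>\tau\}$ exceeds $\beta M$. That sum is exactly the decrease in the number of input errors caused by the update. There are therefore at most $1/\beta$ updates. The output is a decision list with at most $1/\beta$ rules, each testing the intersection of two degree-$t$ threshold sets.

By Lemma~\ref{lem:vc} and the choice of $m$, with probability at least $1-\delta$ the clean sample estimates the error of every such list, and the probability of every degree-$t$ threshold set, to within $\eps^2/20$. We condition on this event. The rest of the proof is deterministic, so $f$ may depend on the data.

\paragraph{Polynomial witnesses.} Fix $f(x)=F(Ux)$, and let $z$ be the point that Theorem~\ref{thm:filter} gives for $U$. Write $\sum_R$ for a sum over the examples $(x,y)\in\Sil$ with $x\in R_z$.

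For $b\in\{\pm1\}$, let $I_b$ be the set of $w\in\R^k$ such that $F=b$ on the open ball of radius $\gamma$ around $w$. Apply Lemma~\ref{lem:soft} to $I_b$ and compose the result with $U$. This gives $\phi_b:\R^d\to[0,1]$ such that
\begin{equation}\label{eq:phi}
\phi_b\le\ind\{f=b\}+\beta\ \text{ everywhere},\qquad \phi_++\phi_-\ge1-\beta\ \text{ outside }\partial_\gamma f .
\end{equation}
Put $\zeta=\beta\eps^3/(85\cdot16^kQ)$. Both the smoothness parameter $\omega$ and $\log(1/\zeta)$ are $O(\Gamma)$. We can thus apply Lemma~\ref{lem:approx}, with the origin of $\R^k$ moved to $Uz$. It gives polynomials $a_\pm$ of degree at most $t$ such that, for all $x$,
\[
|\phi_b(x)-a_b(x)|\le E(x),\qquad\text{where }E(x)=\zeta\bigl(1+W(\|U(x-z)\|)\bigr).
\]
Since $W$ is even, $E$ is a polynomial of degree $t$. Part 2 of Theorem~\ref{thm:filter} gives $\sum_RE\le\beta M$.

\paragraph{Errors on the input.} Because $\phi_b$ takes values in $[0,1]$,
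\[
s_ba_b-\dist(a_b,[0,1])\ge s_b\phi_b-2E .
\]
At termination $\Psi(z,b,a_b)\le\beta M$, so $\sum_Rs_b\phi_b\le3\beta M$. Together with \eqref{eq:phi}, this yields
\[
\sum\nolimits_R\phi_b\ind\{h\ne y\}\le\sum\nolimits_R\phi_b\ind\{y\ne b\}+3\beta M\le\sum\nolimits_R\ind\{f=b,\ y=-b\}+4\beta M .
\]
Summing over the two labels,
\begin{equation}\label{eq:weighted}
\sum\nolimits_R(\phi_++\phi_-)\ind\{h\ne y\}\le M\erri(f)+8\beta M .
\end{equation}

\paragraph{Errors on the clean distribution.} The sets $\partial_\gamma f$ do not form a VC class, so we replace the boundary by a threshold set. The polynomial $p=a_++a_-+2E$ satisfies
\[
\phi_++\phi_-\le p\le\phi_++\phi_-+4E .
\]
By \eqref{eq:phi}, the degree-$t$ threshold set $Z=\{p<1-\beta\}$ is contained in $\partial_\gamma f$. Outside $Z$ we have $1\le\phi_++\phi_-+4E+\beta$. Hence \eqref{eq:weighted} bounds the number of input errors of $h$ in $R_z\setminus Z$ by
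\[
M\erri(f)+13\beta M\le m\bigl(Q\cdot\erri(f)+\eps/2\bigr).
\]
A clean example that $h$ misclassifies is either counted here, or was deleted, or lies outside $R_z$, or lies in $Z$. We apply uniform convergence to $h$, $R_z$ and $Z$, and use part 1 of Theorem~\ref{thm:filter}:
\[
\err(h)\le Q\cdot\erri(f)+\frac\eps2+\eta+\frac\eps5+\D(\partial_\gamma f)+\frac{3\eps^2}{20}.
\]
The terms involving $\eps$ sum to less than $\eps$.
\end{proof}

\begin{remark}
Suppose that the input is a large i.i.d.\ sample from an arbitrary mixture, labeled by $f$. Every subgaussian component of weight at least $2/Q$ can play the role of $\D$. The one hypothesis $h$ then has error at most $\D(\partial_\gamma f)+\eps$ on each such component $\D$. No separation between components is needed, and the other components are unrestricted.
\end{remark}

\subsection{Learning with Reference Samples}

For comparison, we return to the setting of \cite{KSTV25}. A class $\cC$ has \emph{$\alpha$-sandwiching degree} at most $\ell$ under $\D$ if each $f\in\cC$ has polynomials $p_{\rm down}\le f\le p_{\rm up}$ of degree at most $\ell$ with $\E_\D[p_{\rm up}-p_{\rm down}]\le\alpha$. The next theorem replaces the accuracy $\eps^2/Q$ required in \cite{KSTV25} by $\eps/2$, and it does not assume hypercontractivity.

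\begin{theorem}[Polynomial Dependence on $Q$]\label{thm:reference}
Let $\D$ be any distribution from which the learner can sample, and let $\cC$ have $(\eps/2)$-sandwiching degree at most $\ell$ under $\D$. Put $m_0=C((d+1)^{2\ell}+\log(1/\delta))/\eps^2$. Given a $(Q,\eta)$-contaminated dataset with $m\ge m_0$, one can find in time $\poly(M,m_0)$ a hypothesis whose error is at most $Q\cdot\opt+\eta+\eps$ with probability at least $1-\delta$.
\end{theorem}

Gaussian halfspaces have $\ell=\tilde O(1/\eps^2)$ \cite{GOWZ10}, so the running time is $\poly(Q)\cdot d^{\tilde O(1/\eps^2)}$. This nearly matches the SQ lower bound $d^{\Omega(1/\eps^2)}$ that holds with label noise alone \cite{DKPZ21}.

\begin{proof}
Draw $\lceil\log_2(2/\delta)\rceil$ independent reference sets of size $m_0$. For each set $\Sr$, solve the following linear program over polynomials $p,q$ of degree at most $\ell$:
\begin{equation}\label{eq:lp}
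\text{minimize}\quad Q\E_{(x,y)\sim\Sil}\Bigl(\tfrac12|y-p(x)|-q(x)\Bigr)_++2\E_{x\sim\Sr}|q(x)| .
\end{equation}
Keep the reference set and the solution with the smallest value.

Let $f$ attain $\opt$. It is independent of the reference sets. By Markov's inequality, with probability at least $1-\delta/2$ one of these sets has $\E_{\Sr}[p_{\rm up}-p_{\rm down}]\le\eps$. The choice $p=(p_{\rm up}+p_{\rm down})/2$ and $q=(p_{\rm up}-p_{\rm down})/4$ satisfies $\frac12|y-p|-q\le\ind\{f\ne y\}$ everywhere. So the value we keep is at most $Q\cdot\opt+\eps/2$.

Now let $(p,q)$ be the solution we kept. For $\tau\in[-1,1]$, define $h_\tau=\sign(p-\tau)$, $Z_\tau=\{(p-\tau)^2\le4q^2\}$ and
\[
V(\tau)=Q\pr_{\Sil}[h_\tau(x)\ne y,\ x\notin Z_\tau]+\pr_{\Sr}[x\in Z_\tau].
\]
Fix $(x,y)$ and take $\tau$ uniformly at random. The second event has probability at most $2|q(x)|$. If $y=1$, the first event requires $\tau>p(x)+2|q(x)|$, which has probability at most $(\frac12|y-p(x)|-q(x))_+$. The case $y=-1$ is symmetric. So the average of $V$ is at most the value of \eqref{eq:lp}. The function $V$ is piecewise constant with $O(M+m_0)$ pieces, and we output $h_\tau$ for a minimizing $\tau$.

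By Lemma~\ref{lem:vc}, with probability at least $1-\delta/2$ the clean sample and all reference sets are uniformly accurate to within $\eps/6$ at degree $2\ell$. In that case
\[
\err(h_\tau)\le\eta+Q\pr_{\Sil}[h_\tau\ne y,\ x\notin Z_\tau]+\pr_{\Sc}[Z_\tau]+\frac\eps6\le\eta+V(\tau)+\frac\eps2,
\]
which is at most $Q\cdot\opt+\eta+\eps$.
\end{proof}

\section{Lower Bounds for Universal Learning}

Our hard instances use an oblivious adversary. Let $\Pl$ be a labeled distribution with $\Pl\ge(2/Q)\Dl$ as measures. An i.i.d.\ sample of size $M$ from $\Pl$ contains $\lceil M/Q\rceil$ independent draws from $\Dl$, except with probability $e^{-\Omega(M/Q)}$. It is therefore $(Q,0)$-contaminated. An SQ learner \cite{Kea98} adaptively chooses functions $q(x,y)\in[-1,1]$ and receives $\E_{\Pl}q$ up to an additive tolerance.

\begin{theorem}[SQ Lower Bound]\label{thm:lower}
Consider either of the following choices of parameters.
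\begin{enumerate}
\item $k\ge1$, $\gamma\le1/25$, $L=\lfloor k^2/(500\gamma^2)\rfloor$ and $Q=2(2\sqrt k/\gamma)^k$.
\item $k=\gamma=1$, $L$ is any positive integer and $Q=e^{CL}$.
\end{enumerate}
For $d\ge C(k^2L)^3$ there is a family of pairs $\Pl\ge(2/Q)\Dl$ with the following properties. The marginal $\D$ is subgaussian and Poincar\'e. All labels are given by a concept $f$ of intrinsic dimension $k$ with $\D(\partial_\gamma f)=0$. Every learner that makes at most $d^{L/2}$ queries of tolerance $2d^{-L/8}$ has, on some pair, $\err(h)\ge1/2$ with probability more than $1/3$.
\end{theorem}

In the first setting, $(k+\log Q)^2/\gamma^2=O(L\log^2(k/\gamma))$. The bound thus matches the exponent of Theorem~\ref{thm:main} up to this logarithmic factor. For $\gamma=1/25$ it reads $d^{\Omega((\log Q/\log\log Q)^2)}$. The second setting gives $d^{\Omega(\log Q)}$ already for $k=1$.

For the last row of Table~\ref{table:Q}, take $k=1$ and $\gamma=4/Q$ in the first setting, so that $L=\Omega(Q^2)$. In the construction below, $\D$ is then a Gaussian conditioned on the slab $|Ux|\le\gamma$. After stretching the hidden direction by $1/\gamma$, it is still subgaussian and gives no mass to the $1$-boundary.

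\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We define convex sets $A\subseteq B\subseteq\R^k$. In the first setting they are the balls of radii $\gamma$ and $2\gamma$ around the origin. In the second, $A=[r,\infty)$ and $B=[r-1,\infty)$, where $r=1+2\sqrt{L+1}$. In both settings $B$ contains the $\gamma$-neighborhood of $A$. Also, $A$ has standard Gaussian measure at least $2/Q$. For the ball, this follows by considering the inscribed cube. Below, $w$ is a standard Gaussian in $\R^k$.

\begin{claim}
Every polynomial $p$ of degree at most $L$ satisfies $\E[|p(w)|\ind_B(w)]\le\frac12\E|p(w)|$.
\end{claim}
\begin{proof}
In the second setting we use the inequality $(\E p^2)^{1/2}\le e^L\E|p|$ \cite[Theorem 9.22]{OD14}, which passes to Gaussians by the central limit theorem. By Cauchy--Schwarz, the left side is at most $e^{L-(r-1)^2/4}\E|p|=e^{-1}\E|p|$.

In the first setting, $H(w)=p(w)e^{-\|w\|^2/2}$ lies in the span of the orthonormal Hermite functions $h_\alpha\in L^2(\R^k)$ with $|\alpha|\le L$. Mehler's formula with $\rho^2=L/(L+k)$ gives
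\[
\sum_{|\alpha|\le L}h_\alpha(w)^2\le\rho^{-L}\sum_\alpha\rho^{|\alpha|}h_\alpha(w)^2\le\frac{\rho^{-L}}{(\pi(1-\rho^2))^{k/2}}\le\Bigl(\frac{e(L+k)}{\pi k}\Bigr)^{k/2}=:N .
\]
With Lebesgue norms, $\|H\|_\infty^2\le N\|H\|_2^2\le N\|H\|_\infty\|H\|_1$. The volume of $B$ is at most $(8\pi e\gamma^2/k)^{k/2}$. Hence
\[
\int_B|H|\le\Bigl(\frac{8e^2\gamma^2(L+k)}{k^2}\Bigr)^{k/2}\|H\|_1\le2^{-k}\|H\|_1 ,
\]
where the last step uses $\gamma^2(L+k)/k^2\le1/500+1/625$.
\end{proof}

\begin{claim}
There is $F:\R^k\to\{\pm1\}$ that equals $1$ on $B$ and has $\E[F(w)p(w)]=0$ for all $p$ of degree at most $L$.
\end{claim}
\begin{proof}
Let $\psi(w)$ be the vector of monomials of degree at most $L$. Consider the vectors $\E[F\psi\ind_{B^c}]$ for measurable $F:B^c\to\{\pm1\}$. By Lyapunov's convexity theorem they form a compact convex set. Its support function at the coefficient vector of $p$ is $\E[|p|\ind_{B^c}]$. By the previous claim this is at least $-\E[p\ind_B]$. So the set contains $-\E[\psi\ind_B]$.
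\end{proof}

Choose $d^L$ matrices $U\in\R^{k\times d}$ with orthonormal rows, such that $\|UV^\top\|_{\rm op}\le d^{-1/4}$ for distinct $U,V$. Independent uniformly random matrices have this property with positive probability, because each entry of $UV^\top$ exceeds $d^{-1/4}/k$ in absolute value with probability at most $2e^{-\sqrt d/(2k^2)}$.

Put $f_U(x)=F(Ux)$. The function $F$ has no Hermite components of degree at most $L$. Expanding it in the singular bases of $UV^\top$ gives, for a standard Gaussian $x$ and distinct $U,V$,
\[
|\E f_U(x)f_V(x)|\le\|UV^\top\|_{\rm op}^{L+1}\le\nu:=d^{-L/4}.
\]
For each $U$ and each $b\in\{\pm1\}$, let $\Pl$ be the standard Gaussian labeled by $bf_U$, and let $\Dl$ be $\Pl$ conditioned on $Ux\in A$. The marginal $\D$ is $1$-strongly log-concave, hence subgaussian and Poincar\'e. The clean label is always $b$, and $\D(\partial_\gamma f_U)=0$.

Write a query as $q_0(x)+yq_1(x)$, where $|q_1|\le1$, and answer it by $\E q_0$. This answer is valid for both instances with matrix $U$ unless $|\E q_1f_U|>2\sqrt\nu$. Suppose that $n$ matrices satisfy this last inequality. Cauchy--Schwarz, applied to a signed sum of their functions $f_U$, gives $4\nu n^2\le n+\nu n^2$. So $n\le d^{L/4}$.

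Fix the learner's random bits. After $d^{L/2}$ queries, the answers are valid for all but a $d^{-L/4}\le1/6$ fraction of the matrices. For each remaining matrix, the learner outputs the same $h$ for both values of $b$, and the two errors of $h$ sum to $1$. On a uniformly random instance the learner therefore fails with probability at least $5/12$.
\end{proof}

\begin{remark}
The hardness is due to the missing reference sample. In the first setting we have $1-2(\|Ux\|/(2\gamma))^{2j}\le f_U\le1$, and the gap is at most $2\cdot4^{-j}$ on the support of $\D$. So Theorem~\ref{thm:reference} solves the same instances in time $\poly(Q)\cdot d^{O(\log(1/\eps))}$.
\end{remark}

\section{Discussion}

For low-dimensional concepts, a tail bound on the clean marginal can replace access to it, even when nearly all of the data is adversarial. Several questions remain open.
\begin{enumerate}
\item \textit{Sharper bounds:} For constant $k$, our exponents are $O(\log^2Q)$ and $\Omega(\log Q)$. Also, our algorithm inspects individual examples, whereas the lower bound is for SQ algorithms.
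\item \textit{Other concept classes:} Theorem~\ref{thm:main} does not cover constant-depth circuits or general polynomial threshold functions. Which nonparametric families of marginals allow universal learning of these classes?
\item \textit{Unknown geometry:} Can the last row of Table~\ref{table:Q} be matched by an algorithm with running time $d^{\poly(Q)}$?
\item \textit{Heavier tails:} For Poincar\'e marginals and constant margin, our exponent is polynomial in $Q$. Can it be made polylogarithmic?
\end{enumerate}

\appendix

\section{Additional Tools}

Degree-$t$ threshold sets have VC dimension $O((d+1)^t)$. Sauer's lemma and the VC theorem give the following standard bound.

\begin{lemma}[Uniform Convergence]\label{lem:vc}
Draw at least $C(J\log(2J)(d+1)^t+\log(1/\delta))/\alpha^2$ independent examples from any labeled distribution. With probability at least $1-\delta$, the sample estimates to within $\alpha$ both the probability of every degree-$t$ threshold set and the error of every decision list with at most $J$ rules, each testing the intersection of two such sets.
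\end{lemma}

\begin{lemma}[Moment Certificates]\label{lem:cert}
There is a universal constant $C_0$ such that, for every even $t$, all subgaussian distributions have certified moments $B_j=C_0\sqrt j$. All Poincar\'e distributions have certified moments $B_j=2j$.
\end{lemma}

\begin{proof}
Let $Y=x-x'$ and $M_j(v)=\E\langle v,Y\rangle^j$. The main theorem of \cite{DHPT25} states that $M_j(v)\preceq(Cs\sqrt j)^j\|v\|^j$ for every even $j$, whenever $Y$ is centered and subgaussian with parameter $s$. Taking $s=\sqrt2$ gives the first statement.

For the second statement we follow the argument of \cite{KS17} and track the constants. The vector $Y$ is symmetric and has finite moments of all orders. By tensorization, $\mathrm{Var}[q(Y)]\le2\E\|\nabla q(Y)\|^2$. Define $F_j(v,y)$ by the formal identity
\[
e^{\xi\langle v,y\rangle}=\Bigl(\sum_{i\ge0}M_i(v)\frac{\xi^i}{i!}\Bigr)\Bigl(\sum_{j\ge0}F_j(v,y)\frac{\xi^j}{j!}\Bigr).
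\]
Then $F_0=1$, and for $j\ge1$ we have $\E F_j(v,Y)=0$ and $\nabla_yF_j=jvF_{j-1}$.

Write $F_j=\langle T_j(y),v^{\otimes j}\rangle$, where $T_j(y)$ is a symmetric tensor. For a symmetric tensor $A$, put $q=\langle A,T_j\rangle$. By linearity in $A$, all derivatives of $q$ of order less than $j$ have mean zero, and $\nabla^jq=j!\,A$. Applying the Poincar\'e inequality $j$ times gives $\E q^2\le2^j(j!)^2\|A\|^2$. This is an inequality between quadratic forms in $A$, so
\[
\E F_j(v,Y)^2\preceq2^j(j!)^2\|v\|^{2j}.
\]

We now prove $M_{2n}\preceq(4n)^{2n}\|v\|^{2n}$ by induction on $n\ge1$. For all $i\le n$ we have $M_i^2\preceq(4n^2)^i\|v\|^{2i}$. Indeed, $M_0=1$, the odd moments vanish, and for even $i\ge2$ we can square the relation $0\preceq M_i\preceq(2i)^i\|v\|^i$. Next, $\langle v,y\rangle^n=\sum_j\binom njM_{n-j}F_j$. Cauchy--Schwarz holds as a sum-of-squares inequality, so
\[
M_{2n}\preceq2^n\sum_{j=0}^n\binom njM_{n-j}^2\,\E F_j^2\preceq2^n\sum_{j=0}^n\binom nj(4n^2)^{n-j}(2n^2)^j\|v\|^{2n}=(12n^2)^n\|v\|^{2n}.
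\]
Since $12n^2\le(4n)^2$, the induction is complete.
\end{proof}

\section{Approximation Theory Results}\label{app:approx}

\begin{proof}[Proof of Lemma~\ref{lem:soft}]
Let $n=k+\lceil\log_4(1/\beta)\rceil$ and $\kappa_0(w)=(\sin\|w\|/\|w\|)^{2n}$. Let $V_k$ be the volume of the unit ball. On that ball $\kappa_0\ge4^{-n}$, so $\int\kappa_0\ge4^{-n}V_k$. On the other hand,
\[
\int_{\|w\|\ge4}\kappa_0\le\frac{kV_k\,4^{k-2n}}{2n-k}\le4^{k-2n}V_k\le\beta\int\kappa_0 .
\]
Let $\kappa(w)$ be the probability density proportional to $\kappa_0(8w/\gamma)$. It has mass at most $\beta$ outside the open ball of radius $\gamma/2$. Let $\phi$ be the convolution of $\kappa$ with the indicator of the open $(\gamma/2)$-neighborhood of $I$. Then $\phi$ takes values in $[0,1]$ and satisfies the two required bounds.

It remains to check smoothness. The function $\sin\|w\|/\|w\|$ has the entire extension $\int_0^1\cos(s\sqrt{w\cdot w})\,ds$. Since $|\mathrm{Im}\sqrt{w\cdot w}|\le\|\mathrm{Im}\,w\|$, this extension is bounded by $e^{\|\mathrm{Im}\,w\|}$. By the Paley--Wiener--Schwartz theorem, the Fourier transform of $\kappa$, and hence that of $\phi$, is supported in the ball of radius $16n/\gamma=\omega$. Bernstein's inequality \cite[Chapter 3]{Nik75} states that a bounded function with this property satisfies $\|\partial_u^j\phi\|_\infty\le\omega^j\|\phi\|_\infty$ for every unit vector $u$.
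\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Write $r=\|w\|$.

\paragraph{Part 1.} Let $a$ be the Taylor polynomial of $\phi$ of degree $t-1$ at the origin. Then
\[
|\phi(w)-a(w)|\le\frac{(\omega r)^t}{t!}\le\Bigl(\frac{8eC_0\omega}{\sqrt t}\Bigr)^t\Bigl(\frac r{8B_t}\Bigr)^t\le2^{-t}W(r)\le\zeta W(r).
\]

\paragraph{Part 2.} We sum the Taylor series after mapping a disc onto a strip, a device familiar from Barvinok's interpolation method \cite{Bar16}. Put $s=r/32$, so that $W(r)=\sum_j(2s/j)^j$.

By smoothness, $\xi\mapsto\phi(\xi w)$ extends to an entire function bounded by $e^{\omega r|\mathrm{Im}\,\xi|}$. Its $j$th Taylor coefficient at zero is a form of degree $j$ in $w$. Let $\lambda=1/(200\omega)$ and $\psi(u)=\lambda\ln\frac{1+u}{1-u}$. On the open unit disc, $|\mathrm{Im}\,\psi|\le2\lambda$. Also $\psi(0)=0$, and $\psi(u_0)=1$ for some $u_0\in(0,1-e^{-1/\lambda}]$. Expand
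\[
\phi(\psi(u)w)=\sum_{n\ge0}p_n(w)u^n .
\]
Since $\psi(0)=0$, each $p_n$ is a polynomial of degree at most $n$. Cauchy's estimate gives $|p_n(w)|\le e^{2\lambda\omega r}\le2^{s/2}$. Take $L=\lceil e^{1/\lambda}(1/\lambda+\ln(4/\zeta))\rceil$ and $a=\sum_{n<L}p_nu_0^n$. Summing the geometric tail,
\begin{equation}\label{eq:strip}
|\phi(w)-a(w)|\le(\zeta/4)\,2^{s/2}\qquad\text{for all }w .
\end{equation}
Our assumption on $t$ ensures that $t\ge2(L+2+\log_2(1/\zeta))$.

If $s\le t$, consider the largest even integer $j\in[0,s]$. It shows that $1+W(r)\ge2^j\ge2^s/4$, so \eqref{eq:strip} suffices.

Now let $s>t$. By \eqref{eq:strip}, $|a|\le2^{t/2+1}$ on the ball of radius $32t$. Chebyshev's bound on the growth of a polynomial, applied on the line through $0$ and $w$, gives $|a(w)|\le(2s/t)^L2^{t/2+1}$. Since $W(r)\ge2^t(s/t)^t$,
\[
|\phi(w)-a(w)|\le2^{L+t/2+2}(s/t)^t\le2^{L+2-t/2}\,W(r)\le\zeta W(r).\qedhere
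\]
\end{proof}

\end{document}
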